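# Energy-Efficient Transmission of Non-FIFO Packets with Energy Harvesting: High Accuracy in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Liu gave an $O(N^3)$ off-line scheduler that minimizes the energy needed to send $N$ packets with arbitrary arrival instants and deadlines over a time-invariant link. This paper treats the same traffic when the transmitter also harvests energy into a finite battery, the channel varies over $M$ epochs, and the packets go to $K$ receivers by superposition coding. The objective is the energy drawn from a backup grid. Suppose that the power functions are convex and that their slopes, the packet sizes, the harvests and the battery capacity are at most $U$. We give a deterministic off-line scheduler that meets every constraint exactly and is within an additive $\varepsilon$ of the optimum. It uses $(N+KM)^{1+o(1)}\log^{O(1)}(U/\varepsilon)$ operations. Shannon's power law is also covered when the noise levels, the reciprocal epoch lengths and the energy of some feasible schedule are at most $U$. The main step reduces network flow with nonlinear gains to polylogarithmically many ordinary minimum-cost flows. We also show that the optimal powers need not be expressible by radicals, even for two packets.

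## I. Introduction

Transmit power is a convex function of rate, so a transmitter saves energy by sending as slowly as its deadlines allow. This trade-off is well understood for first-in-first-out (FIFO) packets [2], [3]. When services with different delay budgets share a link, however, a later packet may have an earlier deadline.

Zhou and Liu [1] solved this non-FIFO problem for one time-invariant link in $O(N^3)$ time. Their scheduler is the critical-interval method known in processor speed scaling from Yao, Demers and Shenker [4]. Li, Yao and Yuan [5] compute the same schedule in $O(N^2)$ time. These methods rely on energy being equally costly at all times.

That property fails for a transmitter that harvests energy. Such transmitters have been studied with FIFO or backlogged data on static [6], fading [7] and broadcast [8] channels, and with a backup grid [9]. Less is known for arbitrary deadlines. Bansal, Chan and Pruhs [10] minimize a constant harvesting power by the ellipsoid method and give a combinatorial 2-approximation. Barcelo et al. [11] give a polynomial-time combinatorial algorithm for a well-separated discrete set of speeds.

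We will see that the problem is a *generalized flow* problem, in which an arc converts one commodity into another. For input size $n$, Végh's algorithm for concave gains [12] then gives a bound of about $n^2$. For linear gains, interior-point methods take about $n^{3/2}$ time on sparse networks [13], [14]. These bounds omit logarithmic factors, and they are the best we know for high accuracy. The almost-linear flow algorithms [15], [16] allow convex costs on arcs, but they require every arc to conserve flow.

In this paper, we extend the main theorem of [1] to harvesting, fading and several receivers, with running time $n^{1+o(1)}\log^{O(1)}(U/\varepsilon)$ (Theorem 2). Here $U$ bounds the data and the slopes of the power functions, and $\varepsilon$ is the additive error in energy. We first express the problem as a generalized flow and pass to prices for energy and bits. We then find nearly optimal prices by $O(\log^2(nU/\varepsilon))$ ordinary minimum-cost flow computations. This reduction applies to arbitrary networks with convex Lipschitz conversion functions (Theorem 1). Finally, we apply it to the problem of [10].

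Unlike the bounds in [1] and [5], ours depends on the magnitudes of the data. We claim no improvement over [5] for real-valued data in the original model.

Several ingredients come from earlier work. The penalized flow formulation is Végh's [12], and the link between gains and minimum-cost flows goes back to Truemper [17]. Our outer loop is a multiplicative analogue of steepest descent for $L^\natural$-convex functions [18], and it resembles box-constrained methods for matrix scaling [19]. Our inner loop uses iterative refinement [20]. What we add is that the homogeneity of the price function makes both loops converge in logarithmically many steps.

## II. System Model

### A. Data Flow Model

There are $N$ packets and $K$ receivers. Packet $P_i$ has $B_i>0$ bits, arrives at $t_{a,i}\ge0$, is due at $t_{d,i}>t_{a,i}$, and is addressed to receiver $k(i)$. The deadlines may be in any order, and transmissions may be interrupted. All data are known in advance.

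The horizon starts at time $0$. It is cut into *epochs* $\mathcal E_1,\dots,\mathcal E_M$ at every arrival, every deadline, and every change of the channel or of the harvesting power. Epoch $j$ has length $\ell_j$. The epochs contained in $[t_{a,i},t_{d,i}]$ form an interval of indices, denoted by $\mathcal C_i$. The size of the input is
$$n=N+KM.$$

### B. Transmission Model

Each epoch has its own given ordering of the receivers, from weakest to strongest. When discussing one epoch, we number the receivers in that order. The power $p_j(\mathbf r)$ needed for the rates $\mathbf r=(r_1,\dots,r_K)$ in epoch $j$ is defined by
$$\rho_K=r_K,\qquad \rho_k=r_k+c_{j,k}(\rho_{k+1})\quad(k<K),\qquad p_j(\mathbf r)=f_j(\rho_1).\tag{1}$$
The functions $f_j$ and $c_{j,k}$ are convex and nondecreasing on $[0,\infty)$ and vanish at $0$. Each $c_{j,k}$ is 1-Lipschitz. Hence $p_j$ is convex and nondecreasing.

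For $K=1$, this is a single link with an arbitrary convex power function in each epoch. The Gaussian broadcast channel with noise levels $\sigma_1\ge\dots\ge\sigma_K>0$ is the case
$$f_j(\rho)=\sigma_1(4^\rho-1),\qquad c_{j,k}(\rho)=\tfrac12\log_2\Big(1+\frac{\sigma_{k+1}}{\sigma_k}(4^\rho-1)\Big).\tag{2}$$
Indeed, put $q_k=\sigma_k(4^{\rho_k}-1)$ and $q_{K+1}=0$. Then (1) becomes $r_k=\frac12\log_2\frac{\sigma_k+q_k}{\sigma_k+q_{k+1}}$ with total power $q_1$, which is the superposition coding formula [21]. With $\nu=\sigma_{k+1}/\sigma_k$, the derivative of $c_{j,k}$ is $\nu4^\rho/(1-\nu+\nu4^\rho)$. It is nondecreasing and at most $1$, as required.

During epoch $j$ the transmitter harvests $H_j\ge0$ units of energy at constant power. Its battery has capacity $S$ and is initially empty. Surplus energy may be discarded, and any shortfall is drawn from the grid.

### C. Problem Formulation

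Averaging the rates over an epoch cannot increase its energy, because $p_j$ is convex. With constant rates, the battery level can be kept linear within each epoch. It is therefore enough to impose the constraints at the ends of the epochs.

Let $\mathbf r_j=(r_{j,k})_k$ be the rates in epoch $j$, and let $B_{i,j}$ be the number of bits of $P_i$ sent in it. Let $G_j$ be the grid energy drawn in epoch $j$, and let $s_j$ be the battery level at its end, with $s_0=0$. The problem, over nonnegative variables, is
$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_jG_j\\
\text{subject to }\ &\sum_{j\in\mathcal C_i}B_{i,j}=B_i&&\text{for all }i,\\
&\sum_{i:\,k(i)=k,\ j\in\mathcal C_i}B_{i,j}\le\ell_jr_{j,k}&&\text{for all }j,k,\\
&\ell_jp_j(\mathbf r_j)+s_j\le s_{j-1}+H_j+G_j,\quad s_j\le S&&\text{for all }j.
\end{aligned}\tag{3}
$$
The problem of [1] is the case $K=1$, $H_j=0$, $f_j=f$. Harvested energy alone suffices exactly when $\mathrm{OPT}=0$.

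**Assumption A.** A number $U\ge2$ is given such that $B_i,H_j,S\le U$ and every $f_j$ is $U$-Lipschitz.

Corollary 1 replaces the Lipschitz condition by an energy bound for the usual power laws. An *operation* is an arithmetic operation, a comparison, or an evaluation of one of the given functions. Logarithms are to base $2$.

In [1], each packet has one optimal rate, and that rate is a rational expression in the data. Harvesting destroys both properties, which is why we compute to a prescribed accuracy.

**Proposition 1.** *Let $K=1$, $f_j(r)=4^r-1$ and $S=39$. Take two packets with $(B_i,t_{a,i},t_{d,i})=(3,0,12)$ and $(15,1,7)$. Let $39$ units be harvested during $[6,7]$ and none at other times. Then the optimal power during $[7,12]$ is not expressible by radicals over $\mathbb Q$.*

*Proof:* See Appendix A. Bunde [22] used a Galois argument of this kind for a flow-time objective. $\square$

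## III. The Off-line Policy

### A. Optimality Conditions

We first describe a network in which energy and bits are both treated as flow.

**Definition 1.** A *conversion network with bound $W$* is a directed graph without loops, with the following data.

- Each node $v$ has a supply $\beta_v\in[-W,W]$ and a penalty $\pi_v\in[1,W]$.
- Each arc $e=(a,b)$ has a capacity $u_e\in[0,W]$ and a convex $W$-Lipschitz function $h_e$ on $[0,u_e]$ with $h_e(0)=0$.

To deliver $x_e$ units at $b$, the arc withdraws $h_e(x_e)$ units from $a$. A *flow* is a vector $x\in X=\prod_e[0,u_e]$. Its excess at $v$ and its cost are
$$\mathrm{ex}_v(x)=\beta_v+\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}h_e(x_e),\qquad D(x)=\sum_v\pi_v\max\{0,-\mathrm{ex}_v(x)\}.$$
We call $\max\{0,-\mathrm{ex}_v(x)\}$ the *deficit* at $v$.

The network for (3) has four parts.

1. *Energy.* Each epoch $j$ has an energy node with supply $H_j$ and penalty $1$. An arc of capacity $S$ leads to the next energy node, if there is one.
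2. *Channel.* Each pair $(j,k)$ is a rate node. An arc with function $\ell_jf_j(x/\ell_j)$ leads from energy node $j$ to $(j,1)$. For $k<K$, an arc with function $\ell_jc_{j,k}(x/\ell_j)$ leads from $(j,k)$ to $(j,k+1)$.
3. *Time.* Each receiver has a balanced binary tree whose leaves are its $M$ rate nodes in time order. Its arcs lead from children to parents.
4. *Packets.* Packet $P_i$ is a node with supply $-B_i$. Split $\mathcal C_i$ into the leaf sets of $O(\log 2M)$ subtrees of the tree of $k(i)$. An arc leads from the root of each of these subtrees to $P_i$.

Unless stated otherwise, supplies are $0$, penalties are $U$, capacities are $\sum_iB_i$, and $h_e(x)=x$. Under Assumption A this is a conversion network with bound $NU$ and with $O(n\log n)$ nodes and arcs.

**Lemma 1.** *Under Assumption A, this network satisfies $\min_XD\le\mathrm{OPT}$. Any flow $x$ can be converted, in $O(n\log n)$ operations, into a feasible schedule with grid energy at most $D(x)$.*

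*Proof:* See Appendix B. $\square$

Until Theorem 2, the network is an arbitrary conversion network with bound $W$ and at most $m$ nodes and $m$ arcs. Fix $0<\varepsilon\le1$. Let $\Lambda$ be the least power of two with $\Lambda\ge\max\{16,m,W,1/\varepsilon\}$, and put
$$\eta=\Lambda^{-6},\qquad \tilde h_e(x)=h_e(x)+\eta x^2,\qquad Y=\prod_v[\eta,\pi_v].$$
The quadratic term makes it possible to recover a flow from prices. For real $p,q$ and a positive price vector $y$, define
$$\psi_e(p,q)=\max_{0\le x\le u_e}\{qx-p\tilde h_e(x)\},\qquad F(y)=\sum_v\beta_vy_v+\sum_{e=(a,b)}\psi_e(y_a,y_b).\tag{4}$$
Thus $\psi_e(y_a,y_b)$ is the largest profit available on arc $e$ at prices $y$. Let $F^*=\min_YF$.

**Lemma 2.** *We have $|F|\le2\Lambda^4$ on $Y$. Suppose that $y\in Y$ satisfies $F(y)\le F^*+\Lambda^{-22}$. For every arc $e=(a,b)$, let $\hat x_e\in[0,u_e]$ attain the maximum defining $\psi_e(y_a,y_b)$ to within $\Lambda^{-23}$. Then $D(\hat x)\le\min_XD+\varepsilon$.*

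*Proof:* See Appendix C. $\square$

It remains to minimize $F$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 3.** *For positive vectors $y,z$ and a scalar $\lambda>0$,*
$$F(\lambda y)=\lambda F(y),\qquad F(y\vee z)+F(y\wedge z)\le F(y)+F(z).$$

*Proof:* See Appendix C. $\square$

### B. The Transmission Scheduler

The scheduler starts with all prices at their upper limits and lowers them in phases. A phase that starts at $y$ minimizes $F$ approximately over the box
$$\mathcal B(y)=\{w\in Y:\ y/2\le w\le y\}.$$
The next lemma shows that each phase halves the multiplicative distance to a nearly optimal price vector.

**Lemma 4.** *Let $y,z\in Y$ satisfy $z\le y\le Rz$, where $R\ge2$. Let $y'\in\mathcal B(y)$ satisfy $F(y')\le\min_{\mathcal B(y)}F+\xi$. Then some $z'\in Y$ satisfies*
$$z'\le y'\le\tfrac R2z',\qquad F(z')\le F(z)+2\xi.$$

*Proof:* See Appendix D. $\square$

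Within a phase, we measure price changes relative to the current point $w\in\mathcal B(y)$. Write $w(1+\delta)$ for the vector with entries $w_v(1+\delta_v)$, and call $\delta$ *admissible* if $w(1+\delta)\in\mathcal B(y)$. The admissible vectors form a box that contains $0$ and lies in $[-\frac12,1]$ in each coordinate.

For $e=(a,b)$ and real $t$, let
$$\varphi_e(t)=\psi_e\big(w_a,(1+t)w_b\big)-\psi_e(w_a,w_b).$$
Let $\hat\varphi_e$ be the piecewise linear interpolant of $\varphi_e$ on $[-4,4]$ at the points $0$ and $\pm2^i$, for integers $i$ with $\Lambda^{-29}\le2^i\le4$. Our model for the change in $F$ is
$$\Psi_w(\delta)=\sum_v\beta_vw_v\delta_v+\sum_{e=(a,b)}\Big[\psi_e(w_a,w_b)\,\delta_a+\tfrac12\hat\varphi_e\big(2(\delta_b-\delta_a)\big)\Big].\tag{5}$$
Its nonlinear terms depend only on the differences $\delta_b-\delta_a$. Minimizing it is therefore dual to an ordinary flow problem, without gains.

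**Lemma 5.** *Let $F_{\mathcal B}=\min_{\mathcal B(y)}F$. If an admissible $\delta$ minimizes $\Psi_w$ over the admissible vectors to within $\Lambda^{-26}$, then*
$$F\big(w(1+\delta)\big)-F_{\mathcal B}\le\tfrac78\big(F(w)-F_{\mathcal B}\big)+2\Lambda^{-26}.$$

*Proof:* See Appendix E. $\square$

**Lemma 6.** *Such a $\delta$ can be found with $O(m\log^2\Lambda)$ operations and two minimum-cost flow computations. Each of these has $O(m\log\Lambda)$ arcs and integer data of absolute value $\Lambda^{O(1)}$.*

*Proof:* See Appendix F. $\square$

**Algorithm 1: The Scheduler**

1. Build the conversion network, and set $y\leftarrow\pi$.
2. Perform $7\log\Lambda$ phases. In each phase:
   - (a) Set $w\leftarrow y$.
   - (b) Repeat $180\log\Lambda$ times: find $\delta$ by Lemma 6 for the box $\mathcal B(y)$, and set $w\leftarrow w(1+\delta)$.
   - (c) Set $y\leftarrow w$.
3. Find the flow $\hat x$ of Lemma 2 by a one-dimensional search on each arc.
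4. Convert $\hat x$ into rates by Lemma 1. Serve the packets of each receiver in earliest-deadline-first order at those rates.

We use the following result of van den Brand et al. [16]. A minimum-cost flow problem with $m$ arcs, and with integer supplies, capacities and costs of absolute value at most $C$, can be solved exactly and deterministically in $m^{1+o(1)}\log^{O(1)}C$ time.

**Theorem 1.** *Let a conversion network have bound $W\ge2$ and at most $m$ nodes and $m$ arcs, and let $0<\varepsilon\le1$. Starting from $y=\pi$, Steps 2 and 3 find a flow of cost at most $\min_XD+\varepsilon$. They use $O(\log^2\Lambda)$ minimum-cost flow computations of the size given in Lemma 6. In total they take $m^{1+o(1)}\log^{O(1)}(W/\varepsilon)$ operations, deterministically.*

**Theorem 2.** *Under Assumption A and for $0<\varepsilon\le1$, Algorithm 1 returns a schedule that satisfies every constraint of (3) exactly and draws at most $\mathrm{OPT}+\varepsilon$ from the grid. It is deterministic and takes*
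$$(N+KM)^{1+o(1)}\log^{O(1)}(U/\varepsilon)$$
*operations.*

*Proof of Theorems 1 and 2:* See Appendix G. $\square$

The next corollary covers the standard power laws. Its second part is the solar-cell problem of [10].

**Corollary 1.** *Suppose that the channel is given by (2) with noise levels at most $U$, or that $K=1$ and $f_j(r)=r^\alpha$ for a fixed $\alpha>1$. Suppose also that $B_i,H_j,S\le U$, that $1/U\le\ell_j\le U$, and that the packets can be delivered with total transmit energy at most $U$.*

1. *The conclusion of Theorem 2 holds after a modification of the $f_j$ that does not affect the power of the returned schedule.*
2. *With an unlimited battery, let $h^*$ be the least constant harvesting power for which no grid energy is needed. A schedule that needs no grid energy at harvesting power $h^*+\varepsilon$ can be found within the same time bound.*

*Proof:* See Appendix H. $\square$

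In the model of [1] with integer sizes and instants in $[0,U]$, the exact optimum can be recovered in $N^{1+o(1)}\log^{O(1)}U$ operations (Appendix H). We record this to show that Theorem 2 contains that case. A comparable bound for it also follows by bisection over the threshold test of [5].

All of the $n^{o(1)}$ factor, apart from logarithms, comes from the minimum-cost flow routine. A faster routine, such as the one announced in [23], can be substituted directly. Our results do not depend on [23].

## IV. Conclusion

We extended minimum-energy scheduling of non-FIFO packets to a harvesting transmitter with a finite battery and a backup grid, on a fading broadcast channel. The optimum can no longer be written in radicals. Under Assumption A, an exactly feasible off-line schedule within $\varepsilon$ of the optimum can still be found in almost-linear time, with polylogarithmic dependence on $U/\varepsilon$. The result rests on a reduction from flows with nonlinear gains to ordinary minimum-cost flows.

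## Appendix A: Proof of Proposition 1

The epochs are $[0,1]$, $[1,6]$, $[6,7]$ and $[7,12]$. Let $\zeta\in(2,2.1)$ be the real root of $\zeta^5+5\zeta-45$. Define positive rates by
$$(4^{r_1},4^{r_2},4^{r_3},4^{r_4})=(64\zeta^{-5},\,64\zeta^{-1},\,\zeta^5,\,\zeta).$$
Then $r_1+5r_4=3$ and $5r_2+r_3=15$, so both packets are delivered. The last two epochs use $(\zeta^5-1)+5(\zeta-1)=39$ units, which the harvest supplies.

Put $\mu=64\zeta^{-6}\in(0,1)$, and write $E_j$ for the energy used in epoch $j$. Every feasible schedule satisfies
$$\sum_jG_j\ge E_1+E_2+\max\{0,E_3+E_4-39\}\ge E_1+E_2+\mu(E_3+E_4-39).$$
Our schedule attains equality throughout. Every feasible schedule also satisfies
$$5r_2+r_3\ge15,\qquad r_1+5r_2+r_3+5r_4\ge18.$$

The function $E_1+E_2+\mu(E_3+E_4)$ is strictly convex in the rates. At our rates its gradient is
$$64\ln4\,\big[\zeta^{-5}(1,5,1,5)+(\zeta^{-1}-\zeta^{-5})(0,5,1,0)\big].$$
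This is a positive combination of the normals of the two constraints above, both of which are tight. Our rates are therefore the unique optimum, and the power in the last epoch is $\zeta-1$.

The polynomial $\zeta^5+5\zeta-45$ is irreducible by Eisenstein's criterion at $5$. Modulo $7$ it has no root and factors as
$$(\zeta^2+2\zeta+5)(\zeta^3+5\zeta^2+6\zeta+5).$$
By Dedekind's theorem, its Galois group contains a permutation of cycle type $(2,3)$, whose cube is a transposition. A transitive subgroup of $S_5$ containing a transposition is $S_5$, which is not solvable. $\square$

## Appendix B: Proof of Lemma 1

*From a schedule to a flow.* Take a feasible solution of (3), and lower its rates until the second constraint is tight. Put $s_j$ on the battery arcs. Deliver $\ell_j\rho_k$ to rate node $(j,k)$, where $\rho_k$ is computed from $\mathbf r_j$ by (1). Route $B_{i,j}$ from leaf $j$ of the tree of $k(i)$ to $P_i$.

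Since $c_{j,k}(\rho)\le\rho$, we have $\ell_j\rho_k\le\sum_iB_i$, so all capacities are respected. Only energy nodes can have a deficit, and the deficit at energy node $j$ is at most $G_j$. Hence $\min_XD\le\mathrm{OPT}$.

*From a flow to a schedule.* The network is acyclic. Visit the non-energy nodes in reverse topological order. At a node with deficit $\Delta>0$, raise the flow on one incoming arc by $\Delta$, ignoring its capacity. Every such node has an incoming arc, and no battery arc is changed.

This removes the deficit and lowers the cost by $U\Delta$ at that node. If the tail is a non-energy node, its deficit rises by at most $\Delta$, at penalty $U$. If the tail is an energy node, its deficit rises by at most $U\Delta$, at penalty $1$. The total cost therefore does not increase. At the end, only energy nodes have deficits.

Let $G_j$ be these deficits. Let $s_j$ be the battery flows, with $s_M=0$. Let $\ell_jr_{j,k}$ be the total flow from $(j,k)$ to tree nodes and packet nodes. By downward induction on $k$ and monotonicity of $c_{j,k}$, the flow delivered to $(j,k)$ is at least $\ell_j\rho_k$. The energy constraints of (3) follow, and $\sum_jG_j\le D(x)$.

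All tree arcs and packet arcs conserve flow, and their heads have no deficits. Decomposing the flow on them into paths shows that amounts $B_{i,j}$ satisfying the first two constraints exist.

We need not compute this decomposition. Earliest-deadline-first meets all deadlines whenever any preemptive order does [24]. We apply this fact to each receiver, measuring time by its cumulative service. With a priority queue, all receivers together take $O(n\log n)$ operations. $\square$

## Appendix C: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\widetilde{\mathrm{ex}}_v$ be the excess computed with $\tilde h_e$ in place of $h_e$, and put
$$L(x,y)=\sum_vy_v\,\widetilde{\mathrm{ex}}_v(x).$$
Then $F(y)=\max_{x\in X}L(x,y)$. For $x\in X$ we have
$$\sum_v|\mathrm{ex}_v|\le2\Lambda^3,\qquad\sum_v|\widetilde{\mathrm{ex}}_v|\le2\Lambda^3,\qquad\sum_v|\widetilde{\mathrm{ex}}_v-\mathrm{ex}_v|\le\eta\Lambda^3.$$
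In particular, $|F|\le2\Lambda^4$ on $Y$.

The cost $D(x)$ is the maximum of $-\sum_vy_v\mathrm{ex}_v(x)$ over $0\le y\le\pi$. Hence $\tilde D(x)=-\min_{y\in Y}L(x,y)$ satisfies
$$|\tilde D-D|\le2\eta\Lambda^3+\eta\Lambda^4\le2\Lambda^{-2}.$$
The function $L$ is continuous, concave in $x$ and linear in $y$, so it has a saddle point $(x^*,y^*)$ on $X\times Y$. The flow $x^*$ minimizes $\tilde D$, and therefore
$$D(x^*)\le\min_XD+4\Lambda^{-2}.$$

For $y\in Y$, the function $L(x,y)+\eta^2\|x\|_2^2$ is concave in $x$, because every price is at least $\eta$. If $x^y$ maximizes $L(\cdot,y)$, it follows that
$$\eta^2\|x-x^y\|_2^2\le F(y)-L(x,y)\qquad\text{for all }x\in X.$$
For $x=x^*$, the right side is at most $F(y)-F^*\le\Lambda^{-22}$, since $L(x^*,y)\ge L(x^*,y^*)=F^*$. For $x=\hat x$, it is at most $m\Lambda^{-23}\le\Lambda^{-22}$. Thus $\|\hat x-x^*\|_2\le2\Lambda^{-5}$.

The function $D$ is Lipschitz in the Euclidean norm with constant $W(1+W)\sqrt m\le\Lambda^3$. We conclude that
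$$D(\hat x)\le\min_XD+6\Lambda^{-2}\le\min_XD+\varepsilon.\qquad\square$$

*Proof of Lemma 3.* Each $\psi_e$ is a maximum of linear functions. It is therefore positively homogeneous and subadditive. This gives the first claim.

For the second claim, it suffices to treat one $\psi_e$ and two positive vectors $y,z\in\mathbb R^2$. If they are comparable, equality holds. Otherwise we may assume $y_1>z_1$ and $y_2<z_2$. Put
$$s=\frac{z_2(y_1-z_1)}{y_1z_2-y_2z_1},\qquad t=\frac{y_1(z_2-y_2)}{y_1z_2-y_2z_1}.$$
Both numbers lie in $[0,1]$, and
$$y\vee z=sy+tz,\qquad y\wedge z=(1-s)y+(1-t)z.$$
Apply subadditivity and homogeneity to these two identities, and add the results. $\square$

## Appendix D: Proof of Lemma 4

First let $z''=z\wedge y'\in Y$. Since $z\le y$, the vector $z\vee y'$ lies in $\mathcal B(y)$. Lemma 3 gives
$$F(z'')\le F(z)+F(y')-F(z\vee y')\le F(z)+\xi.$$

Put $\lambda=R/2\ge1$. We have $y\le Rz$ and $y\le2y'\le Ry'$, so $\lambda z''\ge y/2$. Also $\lambda z''\ge z''$, whose entries are at least $\eta$. Therefore $y'\wedge\lambda z''\in\mathcal B(y)$.

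Now define $z'=z''\vee(y'/\lambda)$. Then $z''\le z'\le y'$, so $z'\in Y$, and $y'\le\lambda z'$. By both parts of Lemma 3,
$$\lambda F(z')=F(\lambda z''\vee y')\le\lambda F(z'')+F(y')-F(y'\wedge\lambda z'')\le\lambda F(z'')+\xi.$$
Dividing by $\lambda\ge1$ gives $F(z')\le F(z)+2\xi$. $\square$

## Appendix E: Proof of Lemma 5

*An exact formula for the change.* Let $\delta$ be admissible. For $e=(a,b)$, put
$$\lambda_e=1+\delta_a\in[\tfrac12,2],\qquad\theta_e=\delta_b-\delta_a\in[-\tfrac32,\tfrac32].$$
By homogeneity,
$$\psi_e\big(\lambda_ew_a,(\lambda_e+\theta_e)w_b\big)=\lambda_e\psi_e(w_a,w_b)+\lambda_e\varphi_e(\theta_e/\lambda_e).$$
Let $A(\delta)$ denote the linear part of (5), that is, all terms except those containing $\hat\varphi_e$. Summing over the arcs gives
$$F\big(w(1+\delta)\big)-F(w)=A(\delta)+\sum_e\lambda_e\varphi_e(\theta_e/\lambda_e).\tag{6}$$

Each $\varphi_e$ is convex and vanishes at $0$. Hence $\lambda\varphi_e(\theta/\lambda)$ is nonincreasing in $\lambda>0$, and
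$$2\varphi_e(\theta_e/2)\le\lambda_e\varphi_e(\theta_e/\lambda_e)\le\tfrac12\varphi_e(2\theta_e).\tag{7}$$

*The interpolation error.* We claim that, for $|t|\le4$,
$$\varphi_e(t)\le\hat\varphi_e(t)\le\tfrac12\varphi_e(2t)+2\Lambda^{-27}.\tag{8}$$
The first inequality is convexity. For the second, suppose that $t$ lies between consecutive nonzero interpolation points $s$ and $2s$. Both $\hat\varphi_e$ and $\varphi_e$ are convex and vanish at $0$, so
$$\hat\varphi_e(t)\le\frac t{2s}\varphi_e(2s)\le\frac t{2s}\cdot\frac st\,\varphi_e(2t)=\tfrac12\varphi_e(2t).$$
In the remaining case $|t|<\Lambda^{-29}$. Both functions have Lipschitz constant at most $w_bu_e\le\Lambda^2$, and (8) follows.

*The contraction.* By (6), the right side of (7) and the left side of (8), every admissible $\delta$ satisfies
$$F\big(w(1+\delta)\big)-F(w)\le\Psi_w(\delta).\tag{9}$$

Let $w(1+\delta^*)$ minimize $F$ on $\mathcal B(y)$, and let $\theta_e^*$ be the corresponding differences. The vector $\delta^*/8$ is admissible. Using the right side of (8), then the left side of (7), and then (6), we obtain
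$$
\begin{aligned}
\Psi_w(\delta^*/8)&=\tfrac18A(\delta^*)+\sum_e\tfrac12\hat\varphi_e(\theta_e^*/4)\\
&\le\tfrac18\Big[A(\delta^*)+\sum_e2\varphi_e(\theta_e^*/2)\Big]+m\Lambda^{-27}\\
&\le\tfrac18\big(F_{\mathcal B}-F(w)\big)+\Lambda^{-26}.
\end{aligned}
$$
The chosen $\delta$ satisfies $\Psi_w(\delta)\le\Psi_w(\delta^*/8)+\Lambda^{-26}$. Combining this with (9) proves the lemma. $\square$

## Appendix F: Proof of Lemma 6

*Computing the coefficients.* Each $\hat\varphi_e$ is convex and has $O(\log\Lambda)$ pieces. Up to an additive constant, (5) therefore has the form
$$\sum_vg_v\delta_v+\sum_{i}\omega_i\max\{0,\delta_{b_i}-\delta_{a_i}-\kappa_i\},\tag{10}$$
with $O(m\log\Lambda)$ terms and $\omega_i\ge0$. All coefficients have absolute value $\Lambda^{O(1)}$.

The coefficients are obtained from values of $\psi_e(w_a,\cdot)$ by taking divided differences, with denominators at least $\Lambda^{-29}$. Each such value is the maximum of a concave $\Lambda^{O(1)}$-Lipschitz function on $[0,u_e]$. For any constant $C$, ternary search finds it to within $\Lambda^{-C}$ in $O(\log\Lambda)$ operations.

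Choose a sufficiently large integer constant $C'$. Approximate all coefficients by multiples of $\Lambda^{-C'}$, keeping $\omega_i\ge0$. Round the ends of the admissible box toward $0$ to multiples of $\Lambda^{-C'}$. The rounded box is contained in the original one and comes within $\Lambda^{-C'}$ of each of its points in every coordinate. Since the box is bounded and (10) is $\Lambda^{O(1)}$-Lipschitz, a minimizer of the rounded problem minimizes $\Psi_w$ to within $\Lambda^{-26}$.

Scaling the variables and the objective now makes all data integers of absolute value $\Lambda^{O(1)}$.

*Reduction to a flow.* Add a node $0$ with $\delta_0=0$. Replace each box constraint by a term of the form in (10) between its node and node $0$, with weight greater than $\sum_v|g_v|+\sum_i\omega_i$. Moving a violating coordinate back into the box strictly lowers the new objective, so all its minimizers lie in the box. Set $g_0=-\sum_{v\ne0}g_v$. The objective is then invariant under adding a constant to all coordinates, so we may drop the condition $\delta_0=0$ and restore it at the end.

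Write the $i$th nonlinear term as $\max_{0\le z_i\le\omega_i}z_i(\delta_{b_i}-\delta_{a_i}-\kappa_i)$. The linear programming dual is the minimum-cost flow problem with arcs $(a_i,b_i)$, capacities $\omega_i$, costs $\kappa_i$, and net outflow $g_v$ at each node $v$. It is feasible because the primal minimum is finite.

Compute an optimal flow $z$. By complementary slackness, $\delta$ is optimal if
$$z_i<\omega_i\ \Rightarrow\ \delta_{b_i}-\delta_{a_i}\le\kappa_i,\qquad z_i>0\ \Rightarrow\ \delta_{b_i}-\delta_{a_i}\ge\kappa_i.$$
The residual graph of $z$ has no negative cycle. Add a source joined to every node by an arc of cost $0$. The shortest-path distances from this source satisfy the displayed conditions.

*Computing the distances.* Solve a second minimum-cost flow problem in this graph, sending one unit from the source to each other node. Give every arc a capacity equal to the number of nodes.

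A shortest-path tree carries a feasible flow whose cost is the sum of the distances. The cost of any feasible flow is that sum plus its total reduced cost, which is nonnegative. An optimal flow therefore uses only arcs of reduced cost zero. Every node has positive demand, so it is reachable from the source along arcs with positive flow. A search along these arcs yields all the distances. $\square$

## Appendix G: Proofs of Theorems 1 and 2

At the start of a phase, $F(w)-F_{\mathcal B}\le4\Lambda^4\le\Lambda^5$ by Lemma 2. Since $(7/8)^6<1/2$, Lemma 5 shows that after $180\log\Lambda$ steps
$$F(w)-F_{\mathcal B}\le\Lambda^{-30}\Lambda^5+16\Lambda^{-26}\le\Lambda^{-24}.$$
Every phase thus satisfies the hypothesis of Lemma 4 with $\xi=\Lambda^{-24}$.

Initially $y=\pi$. A minimizer $z$ of $F$ on $Y$ satisfies $z\le y\le\Lambda^7z$, because its entries are at least $\eta=\Lambda^{-6}$. Each application of Lemma 4 halves this ratio. After $7\log\Lambda$ phases the ratio is $1$, so $y$ equals the vector $z'$ supplied by the last application. Hence
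$$F(y)\le F^*+14\Lambda^{-24}\log\Lambda\le F^*+\Lambda^{-22}.$$
Step 3 takes $O(m\log\Lambda)$ operations by ternary search, and Lemma 2 gives $D(\hat x)\le\min_XD+\varepsilon$.

Lemma 6 is invoked $O(\log^2\Lambda)$ times. With the algorithm of [16], the total number of operations is
$$(m\log\Lambda)^{1+o(1)}\log^{O(1)}\Lambda=m^{1+o(1)}\log^{O(1)}(W/\varepsilon).$$
This proves Theorem 1.

For Theorem 2, apply Theorem 1 to the network of Section III-A, which has $m=O(n\log n)$ and $W=NU$. By Lemma 1, Step 4 returns a feasible schedule with grid energy at most
$$D(\hat x)\le\min_XD+\varepsilon\le\mathrm{OPT}+\varepsilon.\qquad\square$$

## Appendix H: Proof of Corollary 1 and the Exact Special Case

*Part 1.* Put $E=U+1+\sum_jH_j$. Replace $f_j$ by its tangent line beyond the rate at which $\ell_jf_j=E$. The new function is convex, strictly increasing and no larger than $f_j$. Its slope is at most $2\ln2\,(E/\ell_j+U)$ for (2), and at most $\alpha(1+E/\ell_j)$ for $r^\alpha$. Assumption A therefore holds with a bound polynomial in $nU$.

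The modified optimum is at most $\mathrm{OPT}\le U$. The schedule returned by Theorem 2 thus draws at most $\mathrm{OPT}+\varepsilon\le U+1$ from the grid. It uses at most $E$ units of energy in any epoch, so it stays in the range where the old and new functions agree.

*Part 2.* We have $0\le h^*\le U/\ell_1\le U^2$. To test a value $h\le U^2$, set $H_j=h\ell_j$ and $S=\sum_jH_j$. This capacity does not restrict a schedule that uses no grid energy. Run Part 1 with accuracy $\varepsilon'=\varepsilon/(2U)$ and with $U$ enlarged polynomially.

If the returned grid energy exceeds $\varepsilon'$, then $\mathrm{OPT}>0$, and so $h<h^*$. Otherwise, raising the harvesting power by $\varepsilon/2$ supplies at least $\varepsilon'$ extra units during the first epoch. With an unlimited battery, these replace all grid energy in the returned schedule.

Bisect $[0,U^2]$ down to width $\varepsilon/2$ using this test. The lower end stays at most $h^*$. The upper end always passes the test, so the final upper end yields a schedule for harvesting power at most $h^*+\varepsilon$. There are $O(\log(U/\varepsilon))$ tests. $\square$

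*The model of [1] with integer data.* The epoch rates $r^*_j$ of the critical-interval schedule are optimal for every convex nondecreasing $f$ [1], [4]. Each is a number of bits divided by an integer length of time, so it is a fraction with denominator at most $U$.

Apply Part 1 with $f(r)=r^2$, with no harvest, and with $\varepsilon=U^{-4}/9$. Its energy hypothesis holds with the bound $N^2U^3$, by sending each packet uniformly over its life time. The feasible rate vectors form a convex set on which $r^*$ minimizes $\sum_j\ell_jr_j^2$. The returned rates therefore satisfy
$$\sum_j\ell_j(r_j-r_j^*)^2\le\sum_j\ell_jr_j^2-\sum_j\ell_j(r_j^*)^2\le\varepsilon.$$
Since $\ell_j\ge1$, we get $|r_j-r_j^*|\le U^{-2}/3$. Distinct fractions with denominators at most $U$ differ by at least $U^{-2}$, so continued fractions recover each $r_j^*$ exactly. Earliest-deadline-first then gives the optimal schedule. $\square$
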